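# The price of the Pareto front: optimal soups for alignment with many rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A network aligned with $N$ rewards should serve every weighting of these rewards without being retrained. Rewarded soups attempt this with $N$ fine-tunings, by interpolating one expert per reward. This paper determines how many fine-tunings are needed. For quadratic rewards whose curvatures agree within a factor $\kappa\ge2$, and for large $N$, serving all preferences with regret $\varepsilon$ costs $N^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ fine-tunings. An explicit weight interpolation attains this cost, whereas selecting among trained networks costs $N^{\Theta(\kappa/\varepsilon)}$. Our main result is the lower bound. It holds for adaptive training followed by arbitrary non-linear merging, and also for the number of bits per weight in any representation of the front. For similar curvatures, it shows that rewarded soups are optimal up to a constant factor among all strategies with $o(N^2)$ fine-tunings. Finally, we prove that $N^{O(\log(1/\varepsilon))}$ fine-tunings remain sufficient without concavity, both for analytic networks trained by gradient ascent and for token-level RLHF of any length.

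## 1 Introduction

Reinforcement learning from human feedback (RLHF) adapts a pre-trained network to a reward [2]. Since users disagree on what should be rewarded, multi-objective reinforcement learning (MORL) keeps $N$ rewards and seeks a good policy for each of their weightings [3]. Training one network per weighting is expensive. Ramé et al. [1] therefore proposed *rewarded soups* (RS), which fine-tune once per reward and interpolate the $N$ resulting weights. Their central working hypothesis is that these interpolations cover the Pareto front.

**The difficulty of many rewards.** The savings promised by RS grow with $N$, but the supporting theory does not follow. The guarantees in [1] concern quadratic rewards, either with Hessians proportional to the identity, or with $N=2$ and co-diagonalizable Hessians. Exact optimality can fail [5, 6], and an experiment in [1] already improves the front by adding a network trained on mixed rewards. Other works use richer merging rules or networks conditioned on the preference [8, 9, 10]. A recent method with a coverage guarantee has a size bound exponential in $N$, unless preferences are sparse [4].

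**Towards the true cost of the front.** Two questions thus remain. How many fine-tunings does the whole front require? And can a more elaborate strategy do substantially better than linear interpolation?

In this paper, we answer both in the quadratic model of [1], without restricting $N$ or requiring the Hessians to commute. Table 1 gives the costs. Here $\kappa$ measures how much the curvatures of the rewards differ, and $\varepsilon$ is the tolerated regret.

| Rewards | Selection (MORL) | Weight interpolation | Any strategy |
|---|---|---|---|
| Quadratic | $N^{\Theta(\kappa/\varepsilon)}$ | $N^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ | $N^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ |
| Smooth, strongly concave | $N^{\Theta(\kappa/\varepsilon)}$ | $N^{\Theta(\kappa/\varepsilon)}$ | $N^{\Theta(\kappa/\varepsilon)}$ |

*Table 1: Worst-case number of fine-tunings, for $\kappa\ge2$, small $\varepsilon$ and $N\ge(\kappa/\varepsilon)^2$. The hidden constants are absolute.*

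Our contributions are the following.

- We prove matching bounds on the exponent of the cost, with the right dependence on both $\kappa$ and $\varepsilon$ (Theorem 1). The lower bound allows any merging rule, and the upper bound uses a convex combination of weights.
- We quantify the gain of interpolation over MORL, and show that it depends on regularity beyond bounded curvature (Theorem 2).
- We give a soup of ordinary MORL fine-tunings whose cost is polynomial in $N$, with an exponent logarithmic in $1/\varepsilon$, whenever training depends analytically on the preference (Theorem 3).

All proofs are in Appendix B.

## 2 Higher-order soups

### 2.1 Fine-tuning with many rewards

We measure the weights $\theta\in\mathbb R^d$ from the pre-trained initialization, which is thus $0$. The rewards $R_1,\dots,R_N$ are functions of $\theta$ and include any regularization. A preference $\mu$ in the simplex $\Delta_N$ defines $R_\mu=\sum_i\mu_iR_i$, with maximizer $\theta_\mu$. The **regret** of $\theta$ for $\mu$ is $R_\mu(\theta_\mu)-R_\mu(\theta)$. We write $\theta_i$ for the maximizer of $R_i$, $e_i$ for the standard basis vectors, and $|\cdot|$ for the Euclidean norm.

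**Assumption 1** (Comparable curvatures). Each $R_i$ is twice continuously differentiable, with $I\preceq-\nabla^2R_i\preceq\kappa I$ and $R_i(\theta_i)-R_i(0)\le1$.

**Assumption 2** (Quadratic rewards). Assumption 1 holds and each $H_i=-\nabla^2R_i$ is constant.

A linear change of coordinates replaces $I$ by any common positive definite matrix and commutes with interpolation. So $\kappa$ measures the diversity of the curvatures, rather than their conditioning. For two diagonal Hessians, it is the eigenvalue ratio used in [1]. Throughout,
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Strategies.** A *run* is any measurable procedure that has full access to the rewards, takes a list of vectors, returns one vector, and commutes with orthogonal changes of coordinates. Examples are a gradient evaluation, any number of gradient or Newton steps, and the exact maximization of any mixture of rewards.

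A *strategy* performs $M$ runs, adaptively and possibly at random. Each run receives all earlier vectors and one new vector of the strategy's choice. The strategy is then told $\mu$, and outputs weights by an arbitrary measurable rule. For validation, it may evaluate the rewards anywhere on the span of the vectors it has supplied or received. Let $M(N,\kappa,\varepsilon)$ be the least number of runs that guarantees expected regret at most $\varepsilon$, for all $\mu$ and in every dimension, under Assumption 2.

**Encodings.** We also count memory, with no restriction on training. An *encoding* is any map from the rewards to strings of $B$ bits, together with any decoder from pairs (string, $\mu$) to weights. This includes hypernetworks and coordinate-wise merging of stored checkpoints.

**MORL baseline.** The grid with denominator $m$ consists of the $\binom{N+m-1}{m}$ preferences whose entries are multiples of $1/m$. MORL maximizes $R_\mu$ at each grid point and later selects one of the resulting networks.

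**Soup of order $k$.** Fix the Chebyshev step sizes
$$\eta_t^{-1}=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{(2t-1)\pi}{2k},\qquad t=1,\dots,k.$$
The recipe has three phases.

1. *Training.* Set $\phi_0=0$. For $t=1,\dots,k$ and each $a\in\mathbb N^N$ with $|a|_1=t$, compute
$$\phi_a=\sum_{i:\,a_i>0}\frac{a_i}{t}\Big(\phi_{a-e_i}+\eta_t\nabla R_i(\phi_{a-e_i})\Big).$$
Keep the *ingredients* $\phi_a$ with $|a|_1=k$.
2. *Selection.* Given $\mu$, take the multinomial probabilities $\lambda_a=\binom ka\mu^a$.
3. *Inference.* Use the single network with weights $\sum_a\lambda_a\phi_a$.

### 2.2 Properties of higher-order soups

#### 2.2.1 Optimality among all strategies

**Theorem 1** (Cost of the Pareto front). *There is an absolute constant $c>0$ such that the following holds under Assumption 2, for all $\kappa>1$ and $1\le k<N$.*

*(a) The soup of order $k$ has $\binom{N+k-1}k$ ingredients, uses $k\binom{N+k-1}k$ gradient evaluations, and has regret at most $4\rho^{2k}$ for every preference.*

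*(b) Let $P=\binom N{k+1}$ and $d\ge4\sum_{j\le k+1}\binom Nj$. In dimension $d$, the worst-case regret is at least*
$$c\max\big\{\rho^{11k},\,(c\rho^2)^k\big\}$$
*for each of the following:*

- *linear combinations of at most $P/4$ weights, even if these are chosen with full knowledge of the rewards;*
- *strategies with at most $P/4$ runs;*
- *encodings with fewer than $dP/4$ bits.*

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $K=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil\le N$, then*
$$\frac14\binom N{\lceil K/22\rceil}<M(N,\kappa,\varepsilon)\le K\binom{N+K-1}K .$$
*In particular, $M(N,\kappa,\varepsilon)=N^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ when $\kappa\ge2$ and $N\ge K^2$.*

The hard instance has one weight for each small set $S$ of rewards. Reward $i$ couples the weight of $S$ to that of $S\cup\{i\}$. When the rewards in a set $T$ of size $k+1$ are mixed, a signal travels from the empty set through the subsets of $T$. It ends in the weight of $T$ itself, which no other such mixture activates. The main work is to choose couplings that let enough of the signal arrive, although each reward carries only a $1/(k+1)$ share of the preference.

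**Remark 1** (RS is optimal at its budget). At $\bar\theta=\sum_i\mu_i\theta_i$, we have $\nabla R_\mu(\bar\theta)=\sum_i\mu_i(H_i-I)(\theta_i-\bar\theta)$. Since $|\theta_i|^2\le2$, this gradient has norm at most $\sqrt2(\kappa-1)$, and RS has regret at most $(\kappa-1)^2$. For $\kappa\le2$, Theorem 1 with $k=1$ shows that no strategy with $N(N-1)/8$ runs improves on this by more than a constant factor.

More generally, fix $k$. The optimal regret is of order $\rho^{2k}$ for every budget between $k\binom{N+k-1}k$ and $\frac14\binom N{k+1}$. Each further order of accuracy in $\kappa-1$ therefore costs a factor of order $N$.

**Remark 2** (Exponential cost for diverse curvatures). Take $N\ge4$, $\kappa\ge N^2$ and $k+1=\lfloor N/2\rfloor$. Then $\rho^{11k}$ is bounded below by an absolute constant. Already a small constant regret requires $\Omega(2^N/\sqrt N)$ runs. The rewards are concave, so this happens even though linear mode connectivity holds.

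**Remark 3** (Non-linear preferences). By concavity, every Pareto-optimal weight is some $\theta_\mu$. Regret $\varepsilon$ places the soup within $\sqrt{2\varepsilon}$ of $\theta_\mu$. As $|\theta_\mu|,|\theta_i|\le\sqrt2$, each individual reward is then matched within $4\kappa\sqrt\varepsilon+\kappa\varepsilon$. The same ingredients thus serve every monotone Lipschitz utility of the reward vector.

#### 2.2.2 Comparison with MORL

**Theorem 2** (Selection and smooth rewards). *There are absolute $c,\varepsilon_0>0$ such that the following holds for $\kappa\ge2$, $\varepsilon\le\varepsilon_0$ and $\ell=\kappa/\varepsilon\le N$.*

*(a) Under Assumption 1, MORL on the grid with denominator $\lceil3\ell\rceil$ has regret at most $\varepsilon$. This grid has $(eN/\ell)^{O(\ell)}$ points.*

*(b) Even under Assumption 2, a fixed set of weights may need $(eN/\ell)^{c\ell}$ elements to contain one with regret at most $\varepsilon$ for each preference.*

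*(c) Under Assumption 1 alone, in sufficiently large dimension, guaranteeing regret $\varepsilon$ requires at least $(eN/\ell)^{c\ell}$ ingredients, runs, or bits per weight.*

For quadratic rewards, interpolation thus lowers the exponent from $\kappa/\varepsilon$ to $\sqrt\kappa\log(1/\varepsilon)$. By part (c), concavity and bounded curvature cannot explain this gain. The next section shows that analyticity gives a logarithmic exponent, even without concavity.

## 3 Beyond quadratic rewards

### 3.1 Soups of ordinary fine-tunings

In deep learning the true front is unknown, so [1] compares soups with what MORL obtains under the same training procedure. We adopt this reference. Let $F(\mu)$ be the weights returned by training on $R_\mu$, and fix any seminorm $\|\cdot\|$ on $\mathbb C^d$.

**Assumption 3** (Analytic training). The map $F$ extends holomorphically to
$$\Big\{\mu+z:\ \mu\in\Delta_N,\ z\in\mathbb C^N,\ \textstyle\sum_iz_i=0,\ |z|_1<r\Big\},$$
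and $\|F(\mu+z)-F(\mu)\|\le A$ for all such $\mu$ and $z$.

For integers $p,h\ge1$, define the **jackknife soup**
$$\hat F(\mu)=\sum_{j=1}^p(-1)^{p-j}\binom pj\frac{j^p}{p!}\,B_{jh}(\mu),\qquad B_m(\mu)=\sum_{|a|_1=m}\binom ma\mu^aF(a/m).$$
Its ingredients are ordinary MORL fine-tunings. Its coefficients sum to one, may be negative, and do not depend on the network or the rewards. The case $p=h=1$ is RS.

**Theorem 3.** *Under Assumption 3, if $h\ge r^{-2}$, then for every $N$ and every $\mu\in\Delta_N$,*
$$\|\hat F(\mu)-F(\mu)\|\le A\Big(\frac{360}{r\sqrt h}\Big)^p.$$
*Hence error $\varepsilon<A$ is reached with at most $\binom{N+K}K\le(N+1)^K$ fine-tunings, where $K=\lceil(720/r)^2\rceil\,\lceil\log_2(A/\varepsilon)\rceil$.*

The logarithmic exponent is optimal. Indeed, for quadratic rewards with $\kappa=2$, the map $F(\mu)=(\sum_i\mu_iH_i)^{-1}\sum_i\mu_iH_i\theta_i$ satisfies Assumption 3 with $r=1/4$ and $A=7$, and Corollary 1 applies.

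### 3.2 Non-linear networks trained by gradient ascent

Consider finitely many updates $\theta\leftarrow\theta+\eta_t\sum_i\mu_i\nabla R_i(\theta)$ from the shared initialization, with positive step sizes of sum $T$.

**Corollary 2.** *Suppose each $\nabla R_i$ extends holomorphically, with norm at most $b$, to the complex $2a$-neighborhood of the set of all iterates over all $\mu\in\Delta_N$. Then Theorem 3 holds for the Euclidean norm, with $A=a$ and $r=e^{-bT/a}$.*

Neither concavity nor linearization is used, and the error has no floor. Over finitely many prompts and answers, the expected reward is analytic whenever the network is, even if the score given to each answer is non-differentiable.

### 3.3 Token-level RLHF

Consider a finite tree of histories. At each non-terminal state the policy picks a token or action, after which the environment may move at random. Terminal states carry reward vectors in $[0,1]^N$. Let $\pi_\mu$ maximize the expected $\mu$-weighted reward minus $\beta\,\mathrm{KL}(\pi\|\pi_0)$, where the pre-trained policy $\pi_0$ has full support. All divergences are between laws of complete trajectories. Let $F(\mu)$ be the table of next-token logits of $\pi_\mu$.

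**Corollary 3.** *For $0<\beta\le1$ and $0<\varepsilon\le1/8$, there is a jackknife soup of at most $\binom{N+K}K$ policies, with*
$$K=O\big(\beta^{-3}+\beta^{-2}\log(1/\varepsilon)\big),$$
*whose softmax policy $\hat\pi_\mu$ satisfies $\mathrm{KL}(\hat\pi_\mu\|\pi_\mu)\le\varepsilon$ for all $\mu$. Its regret is at most $\beta\varepsilon$. The implied constant is absolute.*

The cost is independent of the length of the answers and of the size of the vocabulary. This soup interpolates weights when the logits are affine in the trained weights. Otherwise, it combines logits during decoding.

## 4 Related work

Our starting point is **weight interpolation across rewards** [1]. Shi et al. [5] and Xie et al. [6] give examples where it misses the optimum, and Tsoi and Dönmez [7] observe a gap in practice. Chow et al. [11] bound the regret of a soup of logits in terms of residuals that depend on the chosen experts. In entropy-regularized control, the error made by adding Q-functions is bounded in [12] and corrected in [13]. Kim et al. [4] build portfolios for arbitrary policy classes, a more general setting than ours, with a size bound exponential in $N$. None of these works gives a lower bound on the cost of general merging strategies.

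The same approximation problem arises in **model reduction** for parametric equations. Polynomial expansions give spaces of dimension $\binom{N+k}k$ with geometric accuracy [14], and error bounds $\exp(-cM^{1/N})$ in dimension $M$ [15]. Theorem 1(a) is this known idea, combined with Chebyshev acceleration and written as a convex soup. Lower bounds are known for particular examples [16]. To our knowledge, the matching exponent in Theorem 1(b) is new even for linear approximation.

Our **lower bound** borrows rotation arguments and tridiagonal quadratics from oracle complexity [17, 18]. Such chains have been split among machines [19], and used to bound the cost of finding a single Pareto point [20]. Here the chain is instead the projection of a lattice of subsets, so that its length becomes the exponent of $N$. The weighted lattice is inspired by learning graphs [21] and the quantum coupon collector [22].

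Finally, Theorem 2(a) is a standard stability argument [23]. The jackknife soup uses classical **bias reduction** by linear combinations of Bernstein polynomials [24, 25], and a first-order correction for averaged models appears in [26]. Fixed-order expansions for functions of empirical measures are proved in [27]. Theorem 3 needs a remainder bound that is explicit at all orders and independent of $N$.

## 5 Discussion: limitations and societal impacts

Our lower bounds are **worst-case** statements in large dimension. Some condition on the dimension is unavoidable, since $d$ ingredients can span all weights. Practical rewards may interact at lower orders than our construction, and we report no experiments.

The **constants** are not optimized. We determine the exponent up to an absolute factor, not its exact value. In Section 3, we do not claim that the dependence on $r$ or $\beta$ is optimal. The constants there are too large for direct use, and negative coefficients can amplify training noise.

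For **personalization**, the results show that perfect performance on each reward says little about users who combine several of them. Such mixed preferences should be evaluated directly.

## 6 Conclusion

We determined, up to a constant factor in the exponent, the cost of covering the Pareto front of many quadratic or smooth strongly concave rewards. One fine-tuning per reward is not enough in general. Yet, given more ingredients, linear interpolation matches every other strategy in this sense.

## References

[1] A. Ramé, G. Couairon, M. Shukor, C. Dancette, J.-B. Gaya, L. Soulier, M. Cord. Rewarded soups: towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. NeurIPS, 2023.

[2] L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.

[3] C. Hayes et al. A practical guide to multi-objective reinforcement learning and planning. JAAMAS, 2022.

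[4] C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, S. Gupta. Many preferences, few policies: compact portfolios for multi-objective LLM alignment. arXiv:2604.04144.

[5] R. Shi et al. Decoding-time language model alignment with multiple objectives. arXiv:2406.18853.

[6] G. Xie et al. Bone soups: a seek-and-soup model merging approach for controllable multi-objective generation. ACL, 2025.

[7] D. Tsoi, E. Dönmez. Which objectives need a dial? Predicting objective conflict and covering trade-offs in steerable pluralistic alignment. arXiv:2609.26929.

[8] M. Matena, C. Raffel. Merging models with Fisher-weighted averaging. NeurIPS, 2022.

[9] Y. Zhong et al. Panacea: Pareto alignment via preference adaptation for LLMs. NeurIPS, 2024.

[10] N. Dimitriadis, P. Frossard, F. Fleuret. Pareto manifold learning. ICML, 2023.

[11] Y. Chow et al. Spectral souping: a unified framework for online preference alignment. arXiv:2605.20408.

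[12] T. Haarnoja et al. Composable deep reinforcement learning for robotic manipulation. arXiv:1803.06773.

[13] J. Hunt, A. Barreto, T. Lillicrap, N. Heess. Composing entropic policies using divergence correction. arXiv:1812.02216.

[14] M. Bachmayr, A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117.

[15] M. Ohlberger, S. Rave. Reduced basis methods: success, limitations and future challenges. arXiv:1511.02021.

[16] M. Bachmayr, A. Cohen, W. Dahmen. Parametric PDEs: sparse or low-rank approximations? arXiv:1607.04444.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[20] P. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.

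[21] A. Belovs. Span programs for functions with constant-sized 1-certificates. STOC, 2012.

[22] S. Arunachalam, A. Belovs, A. Childs, R. Kothari, A. Rosmanis, R. de Wolf. Quantum coupon collector. TQC, 2020.

[23] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*, Chapter 13. Cambridge University Press, 2014.

[24] P. Butzer. Linear combinations of Bernstein polynomials. Canadian Journal of Mathematics, 1953.

[25] W. Schucany, H. Gray, D. Owen. On bias reduction in estimation. JASA, 1971.

[26] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[27] J.-F. Chassagneux, L. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. Annals of Applied Probability, 2022.

[28] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

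[29] R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and its Applications, 1959.

---

# Supplementary material

Appendix A answers two questions on the scope of the results. Appendix B contains the proofs, with notation local to each subsection.

## A FAQs

### A.1 Is merging with the Hessians not exact for quadratic rewards?

It is, but the $N$ Hessians take order $Nd$ numbers per weight, which is consistent with Theorem 1. Diagonal or low-rank approximations are encodings, so the memory bound applies to them. It also applies to checkpoints from optimizers such as Adam, which do not commute with rotations.

### A.2 Is the hard instance an RL problem?

Yes. In the notation of Appendix B.3, let a Gaussian policy $\mathcal N(x,I)$ receive the reward $-|\Pi_ia|^2/2$ for action $a$. Add a KL penalty with coefficient $1/\delta$ towards $\mathcal N(e_\emptyset,I)$. The resulting objective is $-f_i(x)/\delta$, up to an additive constant.

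## B Proofs

### B.1 Proof of Theorem 1(a)

Let $x_t=\sum_{|a|_1=t}\binom ta\mu^a\phi_a$. We have $\binom ta\frac{a_i}t=\binom{t-1}{a-e_i}$, and the gradients are affine. Therefore
$$x_t=x_{t-1}+\eta_t\nabla R_\mu(x_{t-1}).$$
With $H_\mu=\sum_i\mu_iH_i$, this gives $x_k-\theta_\mu=-q(H_\mu)\theta_\mu$, where $q(s)=\prod_t(1-\eta_ts)$. This is the Chebyshev polynomial of $[1,\kappa]$ normalized by $q(0)=1$, so $|q|\le2\rho^k$ on that interval. The regret is
$$\tfrac12|q(H_\mu)H_\mu^{1/2}\theta_\mu|^2\le4\rho^{2k}\big(R_\mu(\theta_\mu)-R_\mu(0)\big)\le4\rho^{2k}.$$
We evaluate $N$ gradients at each $\phi_a$ with $|a|_1<k$. The total is $N\binom{N+k-1}{k-1}=k\binom{N+k-1}k$. ∎

### B.2 From private directions to lower bounds

Both Assumptions 1 and 2 are preserved by orthogonal changes of coordinates. They are also preserved by *padding*, which adds coordinates $y$ and subtracts $|y|^2/2$ from every reward.

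**Lemma 1** (Private directions). *Consider rewards satisfying Assumption 1 in dimension $D$. Suppose there are preferences $\mu^1,\dots,\mu^P$, orthonormal vectors $v_1,\dots,v_P$ and $\gamma>0$ with*
$$\langle\theta_{\mu^j},v_l\rangle=\gamma\,\mathbf 1_{j=l}.$$
*Let $d\ge4D$. Over the padded and rotated copies of these rewards in $\mathbb R^d$, each of the three kinds of methods in Theorem 1(b) has worst-case regret at least $\gamma^2/8$.*

*Proof.* By strong concavity, the regret of $\theta$ is at least $|\theta-\theta_\mu|^2/2$. We treat the three kinds in turn.

**Linear combinations.** Let $V$ be a subspace, and let $V'$ be its orthogonal projection on the span of the $v_j$. Then
$$\frac1P\sum_j\operatorname{dist}(\theta_{\mu^j},V)^2\ge\frac{\gamma^2}P\sum_j\operatorname{dist}(v_j,V')^2\ge\gamma^2\Big(1-\frac{\dim V}P\Big).\tag{1}$$
If $\dim V\le P/2$, some preference has regret at least $\gamma^2/4$ on all of $V$.

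**Strategies.** Fix the random seed of the strategy. Give it the rewards $R_i\circ U^{-1}$, where $U$ is a uniformly random orthogonal matrix. Whenever it supplies or receives a vector $x$, record the pair $(x,U^{-1}x)$.

A supplied vector is determined by the earlier record. So is the preimage of a returned vector, because runs commute with $U$. Each new pair thus reveals the image of an already determined vector under $U^{-1}$ or $U$. By induction, conditionally on the record, $U$ is uniform among the orthogonal matrices that agree with it.

Let $V$ be the span of the supplied and returned vectors, so that $\dim V\le P/2$. The record determines the rewards on $V$, and hence the output $\hat\theta$ for each $\mu$. Let $W$ be the identity on $V$ and minus the identity on $V^\perp$. Then $U$ and $WU$ have the same conditional law. For $y=U\theta_\mu$,
$$\tfrac12\big(|\hat\theta-y|^2+|\hat\theta-Wy|^2\big)\ge\operatorname{dist}(y,V)^2=\operatorname{dist}(\theta_\mu,U^{-1}V)^2.$$
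By (1), the regret averaged over $j$, $U$ and the seed is at least $\gamma^2/4$. Some fixed $j$ and $U$ therefore give expected regret at least $\gamma^2/4$.

**Encodings.** Let $E$ be the span of the $v_j$ and the padding coordinates. Let $U$ be a uniformly random orthogonal map of $E$, extended by the identity on $E^\perp$. The optimum for $\mu^j$ now projects on $E$ as $\gamma Uv_j$.

Fix a string. Let $\gamma y_j$ be the projection on $E$ of the weights it decodes for $\mu^j$. Regret at most $\gamma^2/8$ requires $|y_j-Uv_j|\le1/2$.

Given $Uv_1,\dots,Uv_{j-1}$, the vector $Uv_j$ is uniform on the unit sphere of a subspace of dimension $d'\ge3d/4$. The requirement confines it to a cap $\{v:\langle v,u\rangle\ge\sqrt3/2\}$, with $u$ a unit vector. A cap $\{\langle v,u\rangle\ge t\}$ has measure at most $e^{-d't^2/2}$ [28, Lemma 2.2], which here is at most $2^{-d/4}$.

One string thus serves all $P$ preferences with probability at most $2^{-dP/4}$. Fewer than $2^{dP/4}$ strings cannot serve every $U$. ∎

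### B.3 Proof of Theorem 1(b) and Corollary 1

Set $n=k+1$ and $\delta=\min\{\kappa-1,n^2\}$. We first build the rewards, then reduce each mixture to a chain, then bound the signal at the end of the chain, and finally apply Lemma 1.

**First step: the rewards.** Index the coordinates by the sets $S\subseteq\{1,\dots,N\}$ with $|S|\le n$, with basis vectors $e_S$. Define
$$\nu_0=\nu_n=1,\qquad\nu_1=\frac1n,\qquad\nu_m=\frac1{\sqrt{m(n-m)}}\quad(2\le m<n),\qquad w_m=\frac{\nu_m}{\binom nm}.$$
By convexity of the integrand,
$$\sum_{m=1}^{n-1}\nu_m\le\sum_{m=1}^{n-1}\frac1{\sqrt{m(n-m)}}\le\int_0^n\frac{ds}{\sqrt{s(n-s)}}=\pi.\tag{2}$$

Let $\Pi_i$ be the orthogonal projection on the span of the vectors
$$\frac{e_S}{\sqrt{w_{|S|}}}-\frac{e_{S\cup\{i\}}}{\sqrt{w_{|S|+1}}},\qquad i\notin S,\quad|S|<n.$$
For fixed $i$, these vectors have disjoint supports. Put
$$f_i(x)=\tfrac12|x-e_\emptyset|^2+\tfrac\delta2|\Pi_ix|^2.$$
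The Hessian $I+\delta\Pi_i$ lies between $I$ and $\kappa I$. Since $w_0=1$ and $w_1=n^{-2}$, we have $|\Pi_ie_\emptyset|^2=1/(1+n^2)$. Hence
$$G:=f_i(e_\emptyset)-\min f_i=\frac{\delta^2}{2(1+\delta)(1+n^2)}.$$
The rewards $R_i(\theta)=-f_i(e_\emptyset+\sqrt G\,\theta)/G$ satisfy Assumption 2.

**Second step: reduction to a chain.** Let $|T|=n$, and let $x$ minimize $f_T=\frac1n\sum_{i\in T}f_i$. For $i\in T$, the sets $S$ and $S\cup\{i\}$ are either both subsets of $T$ or neither is. So the coordinates indexed by non-subsets of $T$ decouple, and vanish at $x$. By uniqueness and symmetry, $x_S=\sqrt{w_{|S|}}\,u_{|S|}$ for $S\subseteq T$, where $u_0,\dots,u_n$ do not depend on $T$.

There are $(n-m)\binom nm$ pairs $(S,i)$ with $S\subseteq T$, $|S|=m$ and $i\in T\setminus S$. Each contributes $(u_m-u_{m+1})^2/(w_m^{-1}+w_{m+1}^{-1})$ to $|\Pi_ix|^2$. Thus $u$ minimizes
$$(u_0-1)^2+\sum_{m=1}^n\nu_mu_m^2+\delta\sum_{m=0}^{n-1}\frac{(u_m-u_{m+1})^2}{\omega_m},\qquad\omega_m=\frac n{(n-m)\nu_m}+\frac n{(m+1)\nu_{m+1}}.$$
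Write $J_m=\delta(u_m-u_{m+1})/\omega_m$ for $m<n$, and $J_n=0$. The optimality conditions read
$$J_{m-1}=J_m+\nu_mu_m,\qquad u_{m-1}=u_m+\frac{\omega_{m-1}}\delta J_{m-1}\quad(1\le m\le n),\qquad u_0+J_0=1.\tag{3}$$
Going down from $m=n$, all $u_m$ and $J_m$ are non-negative multiples of $u_n$. The last equation then gives $u_0\ge\dots\ge u_n>0$.

Among the coordinates indexed by $n$-sets, only $x_T=u_n$ is non-zero. The $P=\binom Nn$ uniform preferences on $n$-sets therefore have private directions $e_T$, with $\gamma^2=u_n^2/G$.

**Third step: the signal that arrives.** We start with $u_1$. By (2) and (3), $J_0=\sum_{m\ge1}\nu_mu_m\le(1+\pi)u_1$. Since $\omega_0=1+n^2\ge\delta$,
$$1=u_1+\Big(1+\frac{\omega_0}\delta\Big)J_0\le\frac{10(1+n^2)}\delta\,u_1.\tag{4}$$

Next let $\alpha=n/\sqrt\delta$. The two recursions in (3) give
$$u_{m-1}+\alpha J_{m-1}\le\Big(1+\frac{\omega_{m-1}}{\alpha\delta}\Big)(1+\alpha\nu_m)(u_m+\alpha J_m).\tag{5}$$
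Put $\sigma=\sum_{m=2}^{n-1}\nu_m\le\min\{\pi,n-2\}$. For $2\le m<n$, the choice of $\nu_m$ ensures
$$\frac n{(n-m)\nu_m}+\frac n{m\nu_m}=n^2\nu_m.$$
It follows that $\sum_{m=1}^{n-1}\omega_m=\frac{n^2}{n-1}+n^2\sigma+1$. Consequently
$$\sum_{m=2}^n\Big(\alpha\nu_m+\frac{\omega_{m-1}}{\alpha\delta}\Big)=\frac1{\sqrt\delta}\Big(n(1+2\sigma)+\frac n{n-1}+\frac1n\Big)\le\frac{10k}{\sqrt\delta},$$
using $\sigma\le n-2$ for $n\le4$ and $\sigma\le\pi$ for $n\ge5$.

Chain (5) over $m=n,\dots,2$, and apply the arithmetic–geometric mean inequality to the $2k$ factors. We obtain $u_1\le(1+5/\sqrt\delta)^{2k}u_n$. With (4) and the value of $G$,
$$\gamma^2\ge\frac{1+\delta}{50(1+n^2)}\Big(1+\frac5{\sqrt\delta}\Big)^{-4k}.\tag{6}$$

**Fourth step: conclusion.** If $\delta=n^2$, then (6) gives $\gamma^2\ge e^{-20}/50$.

Otherwise $\delta=\kappa-1$, and $1+1/\sqrt\delta\le(\sqrt\kappa+1)/\sqrt\delta=\rho^{-1/2}$. Hence
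$$1+5/\sqrt\delta\le\min\{\rho^{-5/2},\,5\rho^{-1/2}\}.$$
Also $1+n^2\le5k^2$. Finally $\kappa/k^2\ge\max\{\rho^k,4^{-k}\}$, because $\rho\le e^{-2/\sqrt\kappa}$. So
$$\gamma^2\ge\tfrac1{250}\max\big\{\rho^{11k},\,(\rho^2/2500)^k\big\}.$$
In both cases, Lemma 1 proves Theorem 1(b). ∎

*Proof of Corollary 1.* Take $\varepsilon_0\le\min\{c^2,1/10\}$. The upper bound follows from $4\rho^{2K}\le4\varepsilon^2\le\varepsilon$.

For the lower bound, let $n=\lceil K/22\rceil$. If $n\ge2$, then $n-1\le(K-1)/22$ gives $c\rho^{11(n-1)}>c\sqrt\varepsilon\ge\varepsilon$, and Theorem 1(b) applies with $k=n-1$. If $n=1$, apply Lemma 1 to $R_i(\theta)=-|\theta-e_i|^2/2$, with $P=N$ and $\gamma=1$.

The last claim follows from $\binom Nn\ge(N/n)^n$ and from $\log(1/\rho)=\Theta(1/\sqrt\kappa)$ for $\kappa\ge2$. ∎

### B.4 Proof of Theorem 2

**Upper bound.** Let $f_i=R_i(\theta_i)-R_i\ge0$ and $f_\mu=\sum_i\mu_if_i$. Smoothness gives $|\nabla f_i|^2\le2\kappa f_i$, so $\sqrt{f_i}$ is $\sqrt{\kappa/2}$-Lipschitz.

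Draw $i_0,\dots,i_m$ independently from $\mu$. Let $x$ minimize $\sum_{j\ge0}f_{i_j}$, and let $x'$ minimize $\sum_{j\ge1}f_{i_j}$. Then $x'$ is one of the networks of the grid with denominator $m$. Strong convexity gives $|x-x'|\le|\nabla f_{i_0}(x)|/m$, and therefore
$$f_{i_0}(x')\le(1+\kappa/m)^2f_{i_0}(x).$$
The left side has expectation $\mathbb Ef_\mu(x')$. By exchangeability and minimality of $x$, we have $\mathbb Ef_{i_0}(x)\le f_\mu(\theta_\mu)\le1$. The expected regret of $x'$ is thus at most $(1+\kappa/m)^2-1$, which is at most $3\kappa/m$ for $m\ge\kappa$. Taking $m=\lceil3\ell\rceil$ proves (a).

**Separated optima.** Let $n\ge\max\{\kappa,8\}$ be an integer with $q=\lfloor N/n\rfloor\ge16$. Form $n$ disjoint blocks of $q$ rewards, and consider sets $T$ with one element per block. Each such set differs in fewer than $n/2$ blocks from at most $2^nq^{n/2}$ sets. A greedy choice therefore gives a family of $P\ge q^{n/4}$ sets with pairwise symmetric differences of size at least $n$.

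Work in $\mathbb R^{N+P}$, with orthonormal basis $(e_i),(e_T)$. Let $s=\kappa-3/2\in[\kappa/4,\kappa]$ and
$$R_i^0(\theta)=-\tfrac58|\theta|^2-\tfrac12\big(\sqrt s\,\langle\theta,e_i\rangle-1\big)^2.$$
These rewards satisfy Assumption 2, with curvatures in $[5/4,\kappa-1/4]$. For the uniform preference on $T$, the optimum is
$$x_T=b\sum_{i\in T}e_i,\qquad b=\frac{\sqrt s}{s+5n/4}\in\Big[\frac{\sqrt\kappa}{5n},\frac{\sqrt\kappa}n\Big].$$
Put $\varrho=b\sqrt n/2$, so that $\kappa/(100n)\le\varrho^2\le1/4$. The open balls of radius $\varrho$ around the $x_T$ are disjoint and avoid $0$. Selection with regret below $\varrho^2/2$ thus needs $P$ networks.

**Adding private directions.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Set
$$R_i=R_i^0+\psi,\qquad\psi(\theta)=c_0\varrho\sum_T\langle\theta-x_T,e_T\rangle\,\chi\big(|\theta-x_T|^2/\varrho^2\big).$$
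Since the balls are disjoint, $\|\nabla^2\psi\|\le c_0(6\|\chi'\|_\infty+4\|\chi''\|_\infty)$. Choose an absolute $c_0\le1/2$ that makes this at most $1/4$. We also have $\psi(0)=0$ and $|\psi|\le1/2$, so Assumption 1 holds.

Within distance $\varrho/2$ of $x_T$, the gradient of $\psi$ is $c_0\varrho\,e_T$. The point $x_T+\gamma e_T$, with $\gamma=4c_0\varrho/5$, is therefore stationary for the uniform preference on $T$. By concavity, it is the optimum. Lemma 1 applies, and $\gamma^2$ is at least an absolute constant times $\kappa/n$.

Finally take $n=\lfloor c_1\ell\rfloor$, with an absolute $c_1\le1/16$ small enough that $\gamma^2/8>\varepsilon$. Then also $\varrho^2/2>\varepsilon$. For small $\varepsilon_0$ we have $n\ge\max\{\kappa,8\}$, and $q\ge\max\{16,eN/\ell\}$. Since $P/4\ge q^{n/8}$, both (b) and (c) follow. ∎

### B.5 Proof of Theorem 3

When $N$ is large, an empirical preference can be far from $\mu$ in $\ell_1$. The smallness of the remainder must therefore come from cancellations in expectation.

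**First step: expansion in $1/m$.** Cauchy's formula on a polydisc gives, at every $\mu'\in\Delta_N$, for $q\ge1$ and directions $v_j$ whose entries sum to zero,
$$\|D^qF(\mu')[v_1,\dots,v_q]\|\le A(q/r)^q\prod_j|v_j|_1.\tag{7}$$
Draw $i_1,\dots,i_m$ independently from $\mu$. The vectors $\xi_a=e_{i_a}-\mu$ are independent and centered, with $|\xi_a|_1\le2$. For $s\in[0,1]$, let $\mu_s=\mu+\frac sm\sum_a\xi_a$ and $g(s)=\mathbb EF(\mu_s)$. Then $g(0)=F(\mu)$, $g(1)=B_m(\mu)$, and
$$g^{(q)}(s)=m^{-q}\sum_{a_1,\dots,a_q=1}^m\mathbb E\,D^qF(\mu_s)[\xi_{a_1},\dots,\xi_{a_q}].\tag{8}$$

At $s=0$, a term depends only on the partition of $\{1,\dots,q\}$ defined by equal indices. It vanishes if this partition has a block of size one. A partition with $b\le q/2$ blocks occurs $m(m-1)\cdots(m-b+1)$ times. So for $q\ge1$, $g^{(q)}(0)$ is a polynomial in $1/m$ of degree below $q$, with no constant term. Taylor's formula yields
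$$B_m(\mu)=Q(1/m)+E_m,\qquad\|E_m\|\le\sup_s\|g^{(p)}(s)\|/p!.$$
The polynomial $Q$ does not depend on $m$, has degree below $p$, and satisfies $Q(0)=F(\mu)$.

**Second step: the remainder.** Consider a term of (8) with $q=p$, in which exactly $l$ indices occur once. Suppose that, for some non-empty set of these indices, we replace $\xi_a$ by $0$ inside the base point $\mu_s$. The expectation becomes zero, because such a $\xi_a$ then appears only once, linearly.

By inclusion–exclusion, the term equals the expectation of an $l$-fold mixed difference of $D^pF$, with increments $s\xi_a/m$. All the base points involved lie in the convex set $\Delta_N$. Applying (7) at order $p+l\le2p$ bounds the term by
$$A\Big(\frac{4p}r\Big)^p\Big(\frac{4p}{rm}\Big)^l.$$

We now count these terms. A sequence of length $2\le t\le p$ in which no index occurs exactly once uses at most $b=\min\{m,\lfloor t/2\rfloor\}$ values. The number of such sequences is at most
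$$\binom mb b^t\le(em/b)^{t/2}b^t\le(2mp)^{t/2}.$$
The final bound also holds for $t=0,1$. There are thus at most $\binom plm^l(2mp)^{(p-l)/2}$ terms with a given $l$. Summing over $l$, and using $p!\ge(p/e)^p$,
$$\|E_m\|\le A\Big(\frac{4e}{rm}\Big)^p\Big(\frac{4p}r+\sqrt{2mp}\Big)^p.$$
For $m=jh$ with $j\le p$ and $h\ge r^{-2}$, the last parenthesis is at most $6p\sqrt h$. Hence
$$\|E_{jh}\|\le A\Big(\frac pj\Big)^p\Big(\frac{24e}{r\sqrt h}\Big)^p.$$

**Third step: extrapolation.** Let $c_j=(-1)^{p-j}\binom pjj^p/p!$. For $0\le l<p$, the sum $\sum_jc_jj^{-l}$ is the $p$-th finite difference of $x^{p-l}/p!$ at $0$. It equals $1$ if $l=0$, and $0$ otherwise. Therefore $\sum_jc_jQ(1/(jh))=F(\mu)$, and
$$\|\hat F(\mu)-F(\mu)\|\le\sum_j|c_j|\,\|E_{jh}\|\le A\,\frac{2^pp^p}{p!}\Big(\frac{24e}{r\sqrt h}\Big)^p\le A\Big(\frac{48e^2}{r\sqrt h}\Big)^p.$$
Since $48e^2<360$, this is the stated bound. The grids with denominators at most $K=ph$ have at most $\binom{N+K}K$ points in total. ∎

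### B.6 Proof of Corollary 2

By Cauchy's estimate, each $\nabla R_i$ is $(b/a)$-Lipschitz on the complex ball of radius $a$ around any iterate. Run the updates with $\mu+z$ in place of $\mu$, and let $d_t$ be the distance between the two iterates at step $t$. As long as $d_t<a$,
$$d_{t+1}\le(1+\eta_tb/a)\,d_t+\eta_tb\,|z|_1 .$$
Since $d_0=0$, induction gives $d_t+a|z|_1\le a|z|_1e^{bT/a}$. For $|z|_1<e^{-bT/a}$, all these distances thus stay below $a$. The final iterate is a composition of holomorphic maps, so Assumption 3 holds. ∎

### B.7 Proof of Corollary 3

Write $R(s)$ for the reward vector at a terminal state, and $s'$ for the state following $(s,a)$. The soft Bellman equations start from $V_\mu(s)=\langle\mu,R(s)\rangle/\beta$ at terminal states, and continue with
$$Q_\mu(s,a)=\mathbb E\,V_\mu(s'),\qquad V_\mu(s)=\log\sum_a\pi_0(a|s)e^{Q_\mu(s,a)}.$$
Then $\pi_\mu=\pi_0e^{Q_\mu-V_\mu}$. Telescoping $Q_\mu-V_\mu$ in expectation shows that the regret of any policy $\pi$ is $\beta\,\mathrm{KL}(\pi\|\pi_\mu)$. Adding a function of $s$ to the logits does not affect any soup's policy, so we may take $F(\mu)=\log\pi_0+Q_\mu$.

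Fix the target $\mu$. For a complex table $Y(s,a)$, let $v_Y(s)$ be the variance of $Y(s,\cdot)$ under $\pi_\mu(\cdot|s)$. Define $\|Y\|$ as the least $\tau\ge0$ such that, at every non-terminal state $s$,
$$\max_{a,a'}|Y(s,a)-Y(s,a')|\le2\tau,\qquad\mathbb E_{\pi_\mu}\Big[\sum_{\tilde s}v_Y(\tilde s)\,\Big|\,s\Big]\le\tau^2.$$
The sum runs over the non-terminal states visited from $s$ onwards, including $s$. By Minkowski's inequality, this is a seminorm.

**Lemma 2** (Analyticity at any horizon). *For this seminorm, Assumption 3 holds with $r=\beta$ and $A=7e^{2/\beta}$.*

*Proof.* For another preference $\mu'$, put $u=V_{\mu'}-V_\mu$ and $Y=F(\mu')-F(\mu)$. At terminal states, $u=\langle\mu'-\mu,R\rangle/\beta$. Elsewhere,
$$Y(s,a)=\mathbb E\,u(s'),\qquad e^{u(s)}=\sum_a\pi_\mu(a|s)e^{Y(s,a)}.\tag{9}$$

Now let $\mu'$ range over the complex domain of Assumption 3 with $r=\beta$. At terminal states, $|\operatorname{Re}u|\le X:=1/\beta+1/2$ and $|\operatorname{Im}u|\le1/2$. So $e^u$ belongs to
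$$\mathcal G=\big\{w:\ |w|\le e^X,\ \operatorname{Re}w\ge e^{-X}\cos\tfrac12,\ |\arg w|\le\tfrac12\big\}.$$
This set is convex. Its image under the principal logarithm is also convex, because $\log\cos$ is concave. Both operations in (9) therefore keep the values in $\log\mathcal G$. By backward induction, (9) defines a holomorphic extension.

The logarithm is $L$-Lipschitz on $\mathcal G$, with $L=e^X/\cos\frac12$. This gives $|Y(s,a)-Y(s,a')|\le2Le^X$. With Jensen's inequality, it also gives
$$v_Y(s)\le L^2\operatorname{Var}_{\pi_\mu}\big(e^{Y(s,\cdot)}\big)\le L^2\Big(\mathbb E_{\pi_\mu}\big[|e^{u(s')}|^2\,\big|\,s\big]-|e^{u(s)}|^2\Big).$$
Along a trajectory, these terms telescope in expectation to at most $L^2e^{2X}$. Thus $\|F(\mu')-F(\mu)\|\le Le^X\le3.5\,e^{2/\beta}$. The triangle inequality finishes the proof. ∎

**Lemma 3** (From logits to trajectories). *Let $Y$ be real, with $\|Y\|\le\tau$ and $0<\tau\le1/4$. The policy $\pi$ with logits $F(\mu)+Y$ satisfies $\mathrm{KL}(\pi\|\pi_\mu)\le2\tau^2$.*

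*Proof.* At a state $s$, the divergence is $\int_0^1t\operatorname{Var}_{p_t}(Y(s,\cdot))\,dt$, where $p_t\propto\pi_\mu(\cdot|s)e^{tY(s,\cdot)}$. Since $p_t\le e^{1/2}\pi_\mu(\cdot|s)$, it is at most $v_Y(s)$. Let $Z$ be the sum of $v_Y$ along the trajectory. The chain rule gives $\mathrm{KL}(\pi\|\pi_\mu)\le\mathbb E_\pi Z$.

We next use Khas'minskii's argument [29]. Bound $Z^j$ by $j!$ times the sum of products over ordered times $t_1\le\dots\le t_j$, and condition successively from the last time. This gives $\mathbb E_{\pi_\mu}Z^j\le j!\,\tau^{2j}$, and hence $\mathbb E_{\pi_\mu}e^{Z/(2\tau^2)}\le2$. The Gibbs variational inequality now yields
$$\mathrm{KL}(\pi\|\pi_\mu)\le\mathbb E_\pi Z\le2\tau^2\big(\mathrm{KL}(\pi\|\pi_\mu)+\log2\big).$$
As $2\tau^2\le1/8$ and $\log2<7/8$, rearranging proves the lemma. ∎

To conclude, apply Theorem 3 with the constants of Lemma 2 and error $\tau=\sqrt{\varepsilon/2}$. This takes $h=O(\beta^{-2})$ and $p=O(\beta^{-1}+\log(1/\varepsilon))$. The seminorm depends on $\mu$, but $h$, $p$ and the ingredients do not. Lemma 3 then gives $\mathrm{KL}(\hat\pi_\mu\|\pi_\mu)\le\varepsilon$ for every $\mu$. ∎
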